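\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\title{Depth Saturation in Residual Neural Networks:\\
A Coordinate Proof of the First-Order Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
What does it take to prove that one more residual block can, or cannot,
lower the loss of a trained network to first order? \citet{liu2026} give
five equivalent conditions for such an improvement. Their proof rests on
three lemmas, one of which analyzes a tangent operator and its Hilbert
adjoint. We give a shorter proof of the full theorem under the same
assumptions. Each coordinate of the parameter gradient is both a partial
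derivative of the objective and an inner product of the
activation-gradient signal with one of the vectors spanning the tangent
space. It follows that the five conditions are all false when this
gradient vanishes and all true otherwise. The argument needs no lemma,
tangent operator, or adjoint, and it treats population and empirical risk
together.
\end{abstract}

\section{Introduction}

A residual block with zero output can be inserted into a trained network
without changing any prediction. The value of the extra depth can then be
tested by taking a small optimizer step on the new parameters and asking
whether the loss falls. \citet{liu2026} call a network \emph{first-order
depth-saturated} when this test fails for every admissible insertion.
Their main theorem identifies success of the test with four other
conditions. Two concern the derivative of the risk, and two concern the
projection of an activation-gradient signal onto the tangent space of the
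block.

Their proof connects parameter space to function space through an
operator. It computes directional derivatives, shows that the operator is
bounded, applies its adjoint to the signal, and compares the kernel of the
adjoint with the range of the operator. A further lemma handles a fixed
sample. The conditions are then linked by separate equivalences, using two
different descent directions.

We work instead with the columns of the block's Jacobian. They span the
tangent space, and their inner products with the signal are the
coordinates of the parameter gradient $g$. Hence $g=0$ already says that
the signal is orthogonal to the tangent space.

The simplification has three parts. First, one scalar identity per
coordinate takes the place of the operator argument. Second, a single case
distinction, $g=0$ or $g\neq0$, decides all five conditions, and the only
descent direction needed is the optimizer's own. Third, the same lines
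prove the population and empirical statements. The original argument is
already elementary, so the gain is in length and in the number of objects
involved. Appendix~\ref{app:proof} contains the complete proof.

\section{Related Work}

Enlarging a network while preserving its function is the subject of
Net2Net and Network Morphism \citep{chen2016,wei2016}. GradMax initializes
such an enlargement so that the new weights receive a large gradient
\citep{evci2022}. These methods motivate the setting, but our proof uses
none of their results.

Testing a functional gradient against individual generators is familiar
from boosting, which stops when the weak learner offers no downhill
direction \citep{mason2000}. \citet{nitanda2018} bring the
functional-gradient view to residual layers. \citet{verbockhaven2024}
guide growth by projecting the desired activation update onto a tangent
space, and \citet{florido2026} use a damped projection to decide when to
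grow. Two ideas in our proof are textbook material: checking orthogonality
on a spanning set, as in the normal equations
\citep[Chapter~3]{luenberger1969}, and obtaining a decrease from a
negative directional derivative \citep[Chapter~2]{nocedal2006}.

The two closest works are \citet{cheng2026} and \citet{liu2026}. The first
introduces residual non-degeneracy. Its Appendix~P.4, Proposition~1,
already shows that the population condition at a fixed layer is equivalent
to a nonzero parameter gradient, and to the activation gradient not being
orthogonal to the tangent class. The second states the equivalence with
the projected conditional signal and a general update rule, and this is
the theorem we reprove. Our identity~\eqref{eq:key} is the
directional-derivative formula of \citet{liu2026} evaluated on coordinate
vectors, and we derive it directly. The way we use the two hypotheses on
the optimizer is also theirs. Our contribution is the shorter route from
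the definitions to the whole theorem.

\section{Problem Setup, Assumptions, and Notation}

The setting and hypotheses in this section are those of \citet{liu2026}.

\subsection{Problem Setup}

Data $(x,y)$ have distribution $\mathcal D$, and $\ell$ is a nonnegative
measurable loss. Fix a reference model $f_{\mathrm{old}}^*$ of finite risk
and a finite set $\mathcal I$ of insertion candidates. Candidate $l$ splits
the model as $f_{\mathrm{top}}^{(l)}\circ f_{\mathrm{bot}}^{(l)}$, with
hidden state $z_l:=f_{\mathrm{bot}}^{(l)}(x)\in\mathbb R^{N_l}$ of law
$\mu_l$. It also supplies residual maps
$h_{l,\theta}:\mathbb R^{N_l}\to\mathbb R^{N_l}$, indexed by $\theta$ in a
neighborhood of $0\in\mathbb R^{p_l}$, with $h_{l,0}\equiv0$. Insertion
produces the model
\[
f_{l,\theta}(x):=f_{\mathrm{top}}^{(l)}\bigl(z_l+h_{l,\theta}(z_l)\bigr).
\]
Its risks on the population and on a sample $S=\{(x_i,y_i)\}_{i=1}^M$ are
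\[
\Phi_l(\theta):=\mathbb E\,\ell(f_{l,\theta}(x),y),
\qquad
\Phi_{S,l}(\theta):=\frac1M\sum_{i=1}^M\ell(f_{l,\theta}(x_i),y_i).
\]

\subsection{Assumptions}

\begin{assumption}[First-order regularity]
\label{ass:regularity}
For each $l$, the Fr\'echet derivatives
\[
q_l(z_l,y):=\nabla_w\,\ell\bigl(f_{\mathrm{top}}^{(l)}(w),y\bigr)\big|_{w=z_l},
\qquad
J_l(z_l):=D_\theta h_{l,\theta}(z_l)\big|_{\theta=0}
\]
exist almost surely and are measurable. They satisfy
$\mathbb E\|q_l\|_2^2<\infty$ and $\mathbb E\|J_l\|_\sigma^2<\infty$, where
$\|\cdot\|_\sigma$ denotes the operator norm. The risk $\Phi_l$ is finite
near $0$ and Fr\'echet differentiable at $0$, and its derivative there is
the expectation of the per-example derivative.
\end{assumption}

Call a sample $S$ \emph{regular} if $q_l$ and $J_l$ exist at each of its
points. For such a sample, put $z_{l,i}:=f_{\mathrm{bot}}^{(l)}(x_i)$ and
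$q_{l,i}:=q_l(z_{l,i},y_i)$. The residual-parameter gradients are
\[
g_{\mathrm{pop}}^{(l)}:=\mathbb E\bigl[J_l(z_l)^\top q_l(z_l,y)\bigr],
\qquad
g_S^{(l)}:=\frac1M\sum_{i=1}^MJ_l(z_{l,i})^\top q_{l,i}.
\]
The expectation is finite by Cauchy--Schwarz.

\begin{condition}[Residual non-degeneracy]
\label{cond:nondegeneracy}
Some $v\in\mathbb R^{p_l}$ satisfies $D\Phi_l(0)[v]<0$. The empirical
condition has $\Phi_{S,l}$ in place of $\Phi_l$.
\end{condition}

\begin{assumption}[Zero-state descent-compatible update]
\label{ass:optimizer}
Given the gradient $g$ and a step size $\eta>0$, the optimizer moves from
$\theta=0$ to $\eta d_l(g)$. The fixed map
$d_l:\mathbb R^{p_l}\to\mathbb R^{p_l}$ satisfies $d_l(0)=0$, and
$g^\top d_l(g)<0$ whenever $g\neq0$.
\end{assumption}

Candidate $l$ is \emph{first-order improvable} if
$\Phi_l(\eta d_l(g_{\mathrm{pop}}^{(l)}))<\Phi_l(0)$ for all sufficiently
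small $\eta>0$, and \emph{first-order saturated} if not. The model is
\emph{first-order depth-saturated} when all candidates are saturated.

\subsection{Notation}

\paragraph{Population objects.}
The signal is $m_l(z):=\mathbb E[q_l(z_l,y)\mid z_l=z]$. Let $a_{l,j}(z)$
be column $j$ of $J_l(z)$. These functions belong to
$\mathcal H_l:=L_2(\mu_l;\mathbb R^{N_l})$, by conditional Jensen and by
$\|a_{l,j}(z)\|_2\le\|J_l(z)\|_\sigma$, respectively. The tangent space is
\[
\{J_l(\cdot)u:u\in\mathbb R^{p_l}\}
=\operatorname{span}\{a_{l,1},\ldots,a_{l,p_l}\},
\]
and $\Pi_l$ is the orthogonal projector onto this finite-dimensional
subspace.

\paragraph{Empirical objects.}
Equip $(\mathbb R^{N_l})^M$ with the inner product
$\langle b,c\rangle_{S,l}:=M^{-1}\sum_ib_i^\top c_i$. The signal is
$q_{S,l}:=(q_{l,i})_{i=1}^M$. The tangent space is spanned by the tuples
$a_{S,l,j}:=(a_{l,j}(z_{l,i}))_{i=1}^M$ for $1\le j\le p_l$, and
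$\Pi_{S,l}$ is the orthogonal projector onto it.

\paragraph{Residual growth values.}
Set
\[
\mathcal V_l:=\|\Pi_lm_l\|_{\mathcal H_l},
\qquad
\mathcal V_{S,l}:=\|\Pi_{S,l}q_{S,l}\|_{S,l},
\qquad
\mathcal V_{\mathrm{depth}}:=\max_{l\in\mathcal I}\mathcal V_l.
\]

\section{First-Order Residual Depth Saturation}

\subsection{Main Theorem: Five Conditions Decided by One Vector}

\begin{theorem}[{\citealp[Theorem~1]{liu2026}}]
\label{thm:main}
Under Assumptions~\ref{ass:regularity} and~\ref{ass:optimizer}, these five
statements are equivalent for each $l\in\mathcal I$:
\begin{enumerate}
\item Candidate $l$ satisfies Condition~\ref{cond:nondegeneracy}.
\item $g_{\mathrm{pop}}^{(l)}\neq0$.
\item $\Pi_lm_l\neq0$.
\item $\mathcal V_l>0$.
\item For some $\bar\eta>0$ and all $\eta\in(0,\bar\eta)$,
$\Phi_l(\eta d_l(g_{\mathrm{pop}}^{(l)}))<\Phi_l(0)$.
\end{enumerate}
In particular, $\mathcal V_{\mathrm{depth}}=0$ exactly when all candidates
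are first-order saturated, that is, when the model is first-order
depth-saturated.

On any regular sample $S$, the five statements remain equivalent with
$(\Phi_{S,l},g_S^{(l)},\Pi_{S,l},q_{S,l},\mathcal V_{S,l})$ in place of
$(\Phi_l,g_{\mathrm{pop}}^{(l)},\Pi_l,m_l,\mathcal V_l)$.
\end{theorem}

The proof in Appendix~\ref{app:proof} reads the coordinates of the vector
in item~2 in two ways. As partial derivatives of the risk, they decide
items~1 and~5. As inner products of the signal with the Jacobian columns,
they decide items~3 and~4. Apart from the chain rule, the proof uses only
the hypotheses and the defining properties of the derivative, conditional
expectation, and projection that occur in the statement.

\subsection{Necessity of the Optimizer Hypotheses}

Each case of the proof uses one clause of Assumption~\ref{ass:optimizer}.
The next observation, which is not needed for Theorem~\ref{thm:main}, shows
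that neither clause can be weakened. It is proved in
Appendix~\ref{app:necessity}.

\begin{proposition}[Both clauses are necessary]
\label{prop:necessity}
Let $d:\mathbb R^p\to\mathbb R^p$ be any map. Suppose that, with $d_l=d$,
items~2 and~5 are equivalent for every problem with $p_l=p$ satisfying
Assumption~\ref{ass:regularity}. Then $d(0)=0$, and $g^\top d(g)<0$ for all
$g\neq0$.
\end{proposition}

\section{Conclusion}

The first-order criterion for depth saturation follows from one coordinate
identity and two cases. A zero parameter gradient makes the signal
orthogonal to the tangent space and leaves the optimizer at rest. A nonzero
one gives the signal a tangent component and makes every sufficiently small
optimizer step lower the risk. This recovers the population, empirical, and
depth-wide parts of the theorem of \citet{liu2026} with no added
hypothesis.

\appendix

\section{Proof of the Saturation Theorem}
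\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $l$, work either on the population or on a regular sample, and drop the
labels $l$, $S$, and $\mathrm{pop}$. Write $s$ for the signal ($m_l$ or
$q_{S,l}$) and $\mathbb E$ for the expectation or the sample average.

Since $h_0\equiv0$, the chain rule shows that the per-example loss is
differentiable at $\theta=0$, with $j$th partial derivative $q^\top a_j$.
Differentiation commutes with $\mathbb E$, by
Assumption~\ref{ass:regularity} on the population and by linearity on a
sample. As $g_j=\mathbb E[q^\top a_j]$ by definition, we obtain
\begin{equation}
\partial_j\Phi(0)=g_j=\langle s,a_j\rangle,
\qquad j=1,\ldots,p.
\label{eq:key}
\end{equation}
On a sample, the second equality is the definition of the inner product. On
the population, it is the defining property of $\mathbb E[q\mid z]$,
because $a_j$ is a square-integrable function of $z$.

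\emph{If $g=0$, all five statements are false.}
By~\eqref{eq:key}, $D\Phi(0)=0$ and $s$ is orthogonal to every $a_j$. These
vectors span the tangent space, so $\Pi s=0$ and $\mathcal V=0$. Also
$d(g)=0$, so $\Phi(\eta d(g))=\Phi(0)$ for every $\eta$.

\emph{If $g\neq0$, all five statements are true.}
By~\eqref{eq:key}, $s$ is not orthogonal to some tangent vector $a_j$, so
$\Pi s\neq0$ and $\mathcal V>0$. Items~1 and~5 both follow from
\[
\lim_{\eta\downarrow0}\frac{\Phi(\eta d(g))-\Phi(0)}{\eta}
=D\Phi(0)[d(g)]=g^\top d(g)<0.
\]

Finally, $\mathcal V_{\mathrm{depth}}=0$ says that item~4 fails at every
candidate, and depth saturation says the same of item~5.
\end{proof}

\section{Proof of the Necessity of the Optimizer Hypotheses}
\label{app:necessity}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
Take a single data point with hidden state $0\in\mathbb R^p$, let
$f_{\mathrm{top}}$ be the identity, and let $h_\theta(z)=\theta$. Then
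$\Phi(\theta)=\ell(\theta,y)$ can be any smooth nonnegative function,
Assumption~\ref{ass:regularity} holds, and
$g_{\mathrm{pop}}=\nabla\Phi(0)$.

If $d(0)\neq0$, choose $\Phi(\theta)=\exp(-\|\theta\|_2^2)$. The gradient at
the origin vanishes, yet $\Phi(\eta d(0))<\Phi(0)$ for all $\eta>0$. Thus
item~5 holds and item~2 fails.

If $g^\top d(g)\ge0$ for some $g\neq0$, choose
$\Phi(\theta)=\frac12\|\theta+g\|_2^2$. The gradient at the origin is $g$,
and for all $\eta>0$,
\[
\Phi(\eta d(g))-\Phi(0)
=\eta\,g^\top d(g)+\tfrac12\eta^2\|d(g)\|_2^2\ge0.
\]
Thus item~2 holds and item~5 fails.
\end{proof}

\end{document}
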